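# Optimal (ε,δ)-Private Randomised Response with Many Categories and a Limited Number of Answers

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study Randomised Response (RR) under $(\epsilon,\delta)$-differential privacy, with $\epsilon>0$ and $0<\delta<1$, when the sensitive attribute has $k$ categories and each respondent gives one of $\ell$ answers. We find the supremum of the $\chi^2$-information in one answer in closed form, provided that $\ell\le\lceil e^\epsilon\rceil+1$, or $e^\epsilon$ is an integer, or $\delta$ is at least an explicit threshold that never exceeds $1/46$. For all other parameters the formula is correct to within a factor of $33/32$. Under the same proviso we obtain the sharp minimax mean squared error as $k\to\infty$, for $\ell\le k$ and $n\gg k^2$ respondents. We also obtain the sharp error of unbiased estimation at a given population whose proportions are small and not too unequal. For fixed such parameters and large $k$, every design of maximal information at the uniform population uses some answers for Warner-type randomisation and each remaining answer to disclose a single category.

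## I. Introduction

### A. Background

In an RR survey [1], respondents randomise their answers before handing them over. Holohan, Leith and Mason [2] found the most accurate $(\epsilon,\delta)$-private way to do this for a binary attribute and a yes/no answer. Two designs compete. One is Warner's symmetric design. The other, which has the form of Mangat's design [3], reserves one answer for one category, whose members give it with probability $\delta$. The better design depends on $\epsilon$, $\delta$ and the population.

The designs compete only because answers are scarce. With four answers, a single mechanism for a binary attribute dominates both [4]. This suggests a general question: if there are many categories and only $\ell$ answers, how should the answers be used?

### B. Our Results

Throughout, $\epsilon>0$, $0<\delta<1$ and $\ell\ge2$. We write
$$L=e^\epsilon,\qquad c=L-1,\qquad J=\lceil L\rceil .$$
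Our results are expressed through
$$\Gamma=(\ell-1)\delta+(1-\delta)\max_{m\in\{1,\dots,\ell\}}\frac{(m-1)(c^2-\delta m^2)}{(c+m)^2}.\tag{1}$$
Let
$$B_j=(j+1)c^2+(5j^2+j)c+2j^2(j+1),\qquad \delta_0=\frac{c^2(L+1-J)}{B_J}.$$
We call $(\epsilon,\delta,\ell)$ **regular** if $\ell\le J+1$, or $L$ is an integer, or $\delta\ge\delta_0$. We will see that $\delta_0\le\min\{1/46,\ e^{-\epsilon}/8,\ c^3/24\}$. For regular parameters we prove the following.

1. One private answer carries $\chi^2$-information at most $\Gamma$, for any number of categories and any population. The constant is best possible (Theorem 1).
2. At a population with proportions $\pi_x$, the least error of an unbiased estimator from $n$ respondents is asymptotic to $(\sum_x\sqrt{\pi_x})^2/(n\Gamma)$ as $\max_x\pi_x\to0$. This needs an explicit balance condition on $\pi$, which is vacuous when $e^\epsilon\le1+2\sqrt\delta$ (Theorem 2).
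3. The minimax error over all estimators and adaptive surveys is asymptotic to $k/(n\Gamma)$ when $k\to\infty$, $\ell\le k$ and $n/k^2\to\infty$ (Theorem 3).
4. For fixed parameters and all large $k$, every design matrix of maximal information at the uniform population is a *hybrid*. It uses $m$ answers for Warner-type randomisation and $\ell-m$ for disclosure, where $m$ attains the maximum in (1) (Theorem 4).

For parameters that are not regular we do not find the exact constant. It lies between $\Gamma$ and $\frac{33}{32}\Gamma$, and Example 2 shows that it can exceed $\Gamma$.

### C. Related Work

The closest work is by Nam, Tan and Lee [5], who found the minimax constant under $(\epsilon,\delta)$-privacy for $\ell=2$ and every $k$. With two answers the optimum is always one of the two types in [2]. For $\ell=2$, formula (1) agrees with their result as $k\to\infty$. We know of no earlier sharp result for $\delta>0$, large $k$ and a prescribed $\ell\ge3$.

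For $\delta=0$, Ye and Barg [6] found the minimax constant with unlimited answers, and Nam, Park and Lee [7] reduced the communication needed to attain it. Chen, Kairouz and Özgür [8] found the order of the error for every $\ell$.

The two ends of our family of designs are known. The case $m=\ell$ is local hashing [9] followed by the categorical mechanism of [10]. The case $m=1$ occurs among the extreme points of the $(0,\delta)$-privacy polytope [11], [12], which is only partly understood for $\ell\ge4$.

Several tools are borrowed. The reduction of minimax error to $\chi^2$-information follows [5], [6], and symmetrisation by a random permutation appears in [13]. The quantity $(\sum_x\sqrt{\pi_x})^2$ governs the order of the error under communication constraints [14]. Our contribution is the solution of the extremal problem for $\delta>0$ and its consequences.

### D. Structure of Paper

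Sections II and III describe the model and the privacy constraint. Section IV contains two elementary lemmas, and Section V proves the information bound. Sections VI and VII treat a given population and the worst-case population. Section VIII concludes.

## II. Randomised Response

### A. Generalised RR Model

The categories of $n$ respondents are drawn independently from a distribution $\pi$ on $[k]=\{1,\dots,k\}$. The error of an estimator $\hat\Pi$ is $\mathbb E\|\hat\Pi-\pi\|_2^2$.

**Definition 1 (Design Matrix).** A design matrix is a $k\times\ell$ row-stochastic matrix $P$. A respondent of category $x$ gives answer $y$ with probability $P_{xy}$.

In a *survey*, each respondent is handed a design matrix and answers once. The matrix may depend on earlier answers and on public randomness that is independent of the categories.

With $q_y=\sum_x\pi_xP_{xy}$, the $\chi^2$-*information* of $P$ is
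$$\chi_\pi(P)=\sum_{y:q_y>0}\frac{\sum_x\pi_x(P_{xy}-q_y)^2}{q_y}=\sum_{y:q_y>0}\frac{\sum_x\pi_xP_{xy}^2}{q_y}-1 .$$
We write $\chi(P)$ when $\pi$ is uniform.

### B. Estimator, Bias and Error

**Proposition 1.** *Let $\chi(P)>0$, and hand each respondent $P$ with its rows permuted independently and uniformly at random. Then some unbiased estimator has error at most $(k-1)^2/(nk\chi(P))$ at every $\pi$.*

*Proof.* Write $\chi=\chi(P)$, and let $q_y$ be the mean of column $y$. If a respondent holds the matrix $Q$ and answers $y$, put $s_x=Q_{xy}/q_y-1$. Then $\sum_xs_x=0$.

Given the true category $x_0$, we have $\mathbb Es_{x_0}=\chi$. By symmetry, $\mathbb Es_x=-\chi/(k-1)$ for $x\ne x_0$. Hence
$$T=\frac1k\mathbf 1+\frac{k-1}{k\chi}\,s$$
has conditional mean $e_{x_0}$, the unit vector.

By symmetry, $\mathbb E\|s\|^2$ does not depend on $x_0$. Averaging over $x_0$ shows that it equals $k\chi$. The total variance of $T$ is therefore at most $(k-1)^2/(k\chi)$. Now average $T$ over the respondents. ∎

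### C. The Hybrid RR Model

For $1\le m\le\ell$, put
$$\beta_m=\frac{1-\delta}{c+m},\qquad \rho_m=\frac{c+m\delta}{c+m},\qquad \gamma_m=(\ell-m)\delta+(m-1)\rho_m^2 .$$
Then
$$m\beta_m+\rho_m=1,\qquad \beta_m+\rho_m=L\beta_m+\delta .\tag{2}$$
Since $\rho_m^2-\delta=(1-\delta)(c^2-\delta m^2)/(c+m)^2$, we have $\Gamma=\max_m\gamma_m$. We call $m$ an *optimal order* if $\gamma_m=\Gamma$.

**Definition 2 (Hybrid Design).** Choose a set $W$ of $m$ answers, let $Z$ be its complement, and choose a map $g:[k]\to W$. Assign to each $z\in Z$ a different category, said to be *listed* at $z$. A respondent of category $x$ proceeds as follows.

- With probability $1-\delta$, she gives a random answer in $W$. It is $g(x)$ with probability $L/(c+m)$, and each other element with probability $1/(c+m)$.
- With probability $\delta$, she answers $z$ if $x$ is listed at $z$, and answers $g(x)$ if $x$ is not listed.

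The resulting matrix is a *hybrid of order $m$*.

For $j\in W$, let $V_j=\beta_m\mathbf 1_W+\rho_me_j$. An unlisted category has row $V_{g(x)}$. A category listed at $z$ has row $V_{g(x)}+\delta(e_z-e_{g(x)})$.

**Proposition 2.** *If $k\ge\ell$, some hybrid of order $m$ satisfies*
$$\chi(P)\ge\Big(1-\frac1k\Big)(\ell-m)\delta+\Big(1-\frac{\ell-1}k\Big)(m-1)\rho_m^2 .$$

*Proof.* Each column in $Z$ contributes exactly $(1-1/k)\delta$.

Spread the unlisted categories over $W$ as evenly as possible. At least $k-\ell+1$ of them then form $m$ groups of equal size. On these categories, each column in $W$ has variance $\rho_m^2(m-1)/m^2$. Its variance on $[k]$ is at least $(k-\ell+1)/k$ times this. Finally, $\sum_{y\in W}1/q_y\ge m^2$. ∎

## III. Differential Privacy

**Definition 3 (Region of Feasibility).** The region $\mathcal R$ consists of the design matrices that satisfy $(\epsilon,\delta)$-differential privacy [15]:
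$$\sum_{y\in Y}P_{xy}\le L\sum_{y\in Y}P_{x'y}+\delta\qquad\text{for all }x,x'\in[k],\ Y\subseteq[\ell].$$

Every hybrid lies in $\mathcal R$, because with probability $1-\delta$ it runs an $\epsilon$-private mechanism. We require every matrix handed out in a survey to lie in $\mathcal R$. The guarantee thus holds for each respondent, whichever matrix she receives.

We consider two criteria.

- $E_n(\pi)$ is the infimum of the error at $\pi$, over all surveys and all estimators that are unbiased for every population. As in [2], the design may be tuned to $\pi$.
- $R_n$ is the infimum of the worst-case error, over all surveys and all estimators.

We also put $\chi^*=\max_{P\in\mathcal R}\chi(P)$.

## IV. Preliminary Results

The first lemma describes how one column responds to a perturbation.

**Lemma 1.** *Let $v$ and $\Delta$ be bounded random variables with $q=\mathbb Ev>0$ and $\mathbb E(v+\Delta)>0$. Put $f=\mathbb Ev^2/q$ and $\alpha=\mathbb E\Delta/q$. Then*
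$$\frac{\mathbb E(v+\Delta)^2}{\mathbb E(v+\Delta)}=f+\frac{\mathbb E[\Delta(2v-f)]}q+\frac{\mathbb E(\Delta-\alpha v)^2}{\mathbb E(v+\Delta)} .$$

*Proof.* Write $v+\Delta=(1+\alpha)v+(\Delta-\alpha v)$, where the last term has mean zero, and expand. ∎

Adding this identity for $\Delta$ and $-\Delta$ gives a consequence that we use repeatedly.

> **(C)** Suppose that all the means involved are positive, and that neither perturbation $(v_y\pm\Delta_y)_y$ increases $\sum_y\mathbb Ev_y^2/\mathbb Ev_y$. Then each $\Delta_y$ is almost surely a constant multiple of $v_y$.

The second lemma solves a finite-dimensional problem. For $u\in[0,\infty)^\ell$ and $U=\sum_yu_y$, let
$$\Psi(u)=(L+1)U-L(1-\delta)U^2-\delta\Big(\sum_y\sqrt{u_y}\Big)^2 .$$
Call $u$ *$m$-flat* if $m$ of its entries equal $1/(c+m)$ and the rest vanish. Let $U_m=m/(c+m)$ and $h_m$ be the values of $U$ and $\Psi$ at such a point. In particular, $h_0=0$. For $m\ge1$, (2) gives
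$$\ell\delta+(1-\delta)h_m=(\ell-m)\delta+m(2\beta_m+\rho_m)-m^2\beta_m(\beta_m+\rho_m)=1+\gamma_m.\tag{3}$$

**Lemma 2.** *Let $u\ne0$ satisfy $cu_y+U\le1$ for all $y$. Then $U=(1-w)U_j+wU_{j+1}$ for some integer $0\le j<\ell$ and some $w\in(0,1]$, and the following hold.*

*(a) If $w=1$, then $\Psi(u)\le h_{j+1}$, with equality only if $u$ is $(j+1)$-flat.*

*(b) If $w<1$, then $\Psi(u)<\max(h_j,h_{j+1})$, unless both $L<j<L+1$ and $\delta<\delta_0$.*

*(c) In all cases, $\Psi(u)\le\max(h_j,h_{j+1})+\dfrac{Lc^2}{4(c+j)^2(c+j+1)^2}$.*

*Moreover, every optimal order is at most $J+1$.*

*Proof.* Put $\kappa=(1-U)/c$. Then $u_y\le\kappa$ for all $y$, which implies $U\le U_\ell$. So $j$ and $w$ exist. With $a=1/(c+j)$ and $b=1/(c+j+1)$, we have
$$\kappa=(1-w)a+wb,\qquad U=j\kappa+wb,\qquad U_{j+1}-U_j=cab .$$

The function $\sum_y\sqrt{u_y}$ is strictly concave. On the polytope $\{0\le u_y\le\kappa,\ \sum_yu_y=U\}$ it is therefore minimised only at vertices. These are the permutations of $(\kappa,\dots,\kappa,wb,0,\dots,0)$, with $j$ leading entries $\kappa$. This proves (a), and also gives
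$$\Big(\sum_y\sqrt{u_y}\Big)^2\ge(1-w)j^2a+w(j+1)^2b+2j\big(\sqrt{\kappa wb}-wb\big).$$

Suppose that $j\ge1$ and $w<1$. Then $a\le2b$, so $\kappa w\le(2w-w^2)b<b$. Hence
$$2\big(\sqrt{\kappa wb}-wb\big)=\frac{2ab\,w(1-w)}{\sqrt{\kappa wb}+wb}>a\,w(1-w).$$
We also have $U^2=(1-w)U_j^2+wU_{j+1}^2-w(1-w)(cab)^2$. It follows that, for all $j$ and $w$,
$$\Psi(u)\le H(w):=(1-w)h_j+wh_{j+1}+w(1-w)\big[L(1-\delta)(cab)^2-\delta ja\big],$$
with strict inequality if $j\ge1$ and $w<1$. This proves (c).

The slopes of the quadratic $H$ at the endpoints are
$$\begin{aligned}
H'(0)&=cab\,[L+1-2L(1-\delta)ja]-\delta[(j+1)^2b-j(j-1)a]\\
&=a^2b\,[c^2(L+1-j)-\delta B_j],\\[4pt]
H'(1)&=cab\,[L+1-2L(1-\delta)(j+1)b]-\delta[(j+1)^2b-j(j+1)a]\\
&=cab^2\,(L-j)\,(c+(j+1)\delta).
\end{aligned}$$
If $j\le L$, then $H'(1)\ge0$. If $j\ge L+1$, then $H'(0)<0$. If $L<j<L+1$, then $j=J$, and $H'(0)\le0$ whenever $\delta\ge\delta_0$.

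In each of these cases, $H$ attains its maximum over $[0,1]$ at an endpoint. This proves (b) for $j\ge1$. For $j=0$, both slopes are positive, so $H$ is strictly increasing and (b) follows again.

Finally, $h_{j+1}-h_j=\frac12(H'(0)+H'(1))<0$ for $j\ge L+1$. By (3), no order above $J+1$ is optimal. ∎

**Remark:** We have $B_J\ge24$ and $L+1-J\le\min(1,c)$, so $\delta_0\le\min(c^2,c^3)/24$. Also, $c^2/B_J$ increases with $c$, and $c\le J-1$. Therefore
$$\delta_0\le\frac{(J-1)^2}{8J^3-3J^2-2J+1}\le\frac1{8J}.$$
For $J=2,3,4,5$ the middle term equals $\frac1{49},\frac1{46},\frac9{457},\frac4{229}$. Hence $\delta_0\le1/46$ for every $\epsilon$.

## V. Optimal Information for (ε,δ)-Differential Privacy

We treat all $k$ and $\pi$ together by passing to the distribution of a random row. Let $\mathcal P$ be the set of probability measures $\lambda$ on the simplex in $\mathbb R^\ell$ such that
$$v_y\le Lv'_y+\delta\qquad\text{for all }y\text{ and all }v,v'\in\operatorname{supp}\lambda .$$
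Every support point of a weak limit is a limit of support points, so $\mathcal P$ is weakly compact.

For $v\sim\lambda$, put $q_y=\mathbb Ev_y$ and
$$F(\lambda)=\sum_yf_y,\qquad f_y=\begin{cases}\mathbb Ev_y^2/q_y,&q_y>0,\\ \delta,&q_y=0.\end{cases}$$
Each $f_y$ is continuous where $q_y>0$, and $f_y\le\delta+Lq_y$ everywhere. Thus $F$ is upper semicontinuous and attains its maximum on $\mathcal P$.

If $P\in\mathcal R$ and $\lambda$ is the law of row $x\sim\pi$, then $\lambda\in\mathcal P$ and
$$1+\chi_\pi(P)\le F(\lambda).\tag{4}$$
For $|W|=m$, let $\lambda_W$ be uniform on $\{V_j:j\in W\}$. Then $\lambda_W\in\mathcal P$ and $F(\lambda_W)=1+\gamma_m$.

### A. Preliminary Lemmas

For $\lambda\in\mathcal P$, define
$$M_y=\max_{v\in\operatorname{supp}\lambda}v_y,\qquad \mu_y=\frac{\max(M_y-\delta,0)}L,\qquad u_y=\frac{\mu_y}{1-\delta}.$$
On the support of $\lambda$ we have $\mu_y\le v_y\le L\mu_y+\delta$.

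**Lemma 3.** *We have $cu_y+U\le1$ for all $y$, and*
$$F(\lambda)\le\ell\delta+(1-\delta)\Psi(u).$$
*If equality holds and $u$ is $m$-flat with non-empty support $W$, then $\lambda=\lambda_W$.*

*Proof.* If $\mu_y>0$, a support point with $v_y=M_y$ gives $1\ge\delta+c\mu_y+\sum_i\mu_i$. This is the first claim for such $y$, and the claim for the remaining $y$ follows.

If $\mu_y=0$, then $f_y\le\delta$. Otherwise we use $\mathbb E[(L\mu_y+\delta-v_y)(v_y-\mu_y)]\ge0$, as in the Bhatia–Davis inequality [16], to get
$$f_y\le\delta+(L+1)\mu_y-\frac{\mu_y(L\mu_y+\delta)}{q_y}.\tag{5}$$
The Cauchy–Schwarz inequality and the triangle inequality in $\mathbb R^2$ give
$$\sum_{y:\mu_y>0}\frac{\mu_y(L\mu_y+\delta)}{q_y}\ge\Big(\sum_y\sqrt{L\mu_y^2+\delta\mu_y}\Big)^2\ge L\Big(\sum_y\mu_y\Big)^2+\delta\Big(\sum_y\sqrt{\mu_y}\Big)^2.\tag{6}$$
Summing over $y$ proves the bound.

In the flat case, $\mu_y=\beta_m$ on $W$. Equality in (6) forces $q_y=1/m$ on $W$, so $v$ vanishes off $W$. Equality in (5) forces $v_y\in\{\beta_m,\beta_m+\rho_m\}$ on $W$. By (2), $v$ is then one of the $V_j$. The values of $q_y$ show that these are equally likely. ∎

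The next lemma rules out one further range of $U$. Its proof turns the optimality condition for the weights of the rows into a feasible perturbation of the rows themselves.

**Lemma 4.** *If $\lambda$ maximises $F$ on $\mathcal P$, then $U\notin(U_{\ell-1},U_\ell)$.*

*Proof.* Suppose otherwise, and put $\kappa=(1-U)/c$. Then $U>(\ell-1)\kappa$ and $u_y\le\kappa$. So every $u_y$ is positive, and $u_y+u_{y'}>\kappa$ for $y\ne y'$.

No support point has both $v_y=M_y$ and $v_{y'}=M_{y'}$ with $y\ne y'$. Indeed, its coordinates would sum to more than $2\delta+(1-\delta)(U+c\kappa)=1+\delta$. In particular, no coordinate is constant on the support.

Call polynomials $\Delta_1,\dots,\Delta_\ell$ *admissible* if $\sum_y\Delta_y(v_y)=0$ on the support and, for each $y$,
$$\Delta_y(M_y)=L\Delta_y(\mu_y)\qquad\text{or}\qquad\min_{v\in\operatorname{supp}\lambda}v_y>\mu_y .$$
For small $|s|$, the law of $(v_y+s\Delta_y(v_y))_y$ then lies in $\mathcal P$. In the first case, $t\mapsto t+s\Delta_y(t)$ is increasing and maps $[\mu_y,M_y]$ onto an interval $[\mu',L\mu'+\delta]$ with $\mu'>0$. In the second case, the constraint on coordinate $y$ is slack. By (C), admissible polynomials satisfy $\Delta_y(v_y)=\alpha_yv_y$ on the support, for some constants $\alpha_y$.

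Suppose first that $\min v_z>\mu_z$ for some $z$. The polynomials
$$\Delta_z(t)=1+(\ell-1)\delta/c-t,\qquad\Delta_y(t)=-\delta/c-t\quad(y\ne z)$$
are admissible. They force $v_z$ to be constant, which is impossible. Hence $\min v_y=\mu_y$ for every $y$.

Next, let $G(v)=\sum_yv_y(v_y-f_y)/q_y$, which has mean zero. For small $|s|$, the measure $(1+sG)\lambda$ lies in $\mathcal P$. The derivative of $F$ along this path at $s=0$ is $\mathbb EG^2$. So $G=0$ on the support.

Now take
$$\Delta_y(t)=\frac{t(t-f_y)}{q_y}+w_y-\Lambda t .$$
These polynomials are admissible if $\sum_yw_y=\Lambda$ and
$$cw_y+\delta\Lambda=\frac{M_y(M_y-f_y)-L\mu_y(\mu_y-f_y)}{q_y}\qquad\text{for all }y.$$
This linear system is solvable because $c+\ell\delta>0$.

Each $v_y$ is therefore a root of a fixed quadratic, so $v_y\in\{\mu_y,M_y\}$. A support point with $v_y=M_y$ must have $v_i=\mu_i$ for all $i\ne y$, and this gives $u_y=\kappa$. As this holds for every $y$, we have $U=U_\ell$, a contradiction. ∎

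### B. Main Result

**Theorem 1.** *Let $\bar\chi$ be the supremum of $\chi_\pi(P)$ over all $k$, all $\pi$ and all $P\in\mathcal R$.*

*(a) If $(\epsilon,\delta,\ell)$ is regular, then $\bar\chi=\Gamma$. Moreover, the maximisers of $F$ are exactly the measures $\lambda_W$ with $|W|$ an optimal order.*

*(b) For all parameters,*
$$\Gamma\le\bar\chi\le\Big(1+\frac1{16J(J-1)}\Big)\Gamma\le\frac{33}{32}\,\Gamma .$$

*Proof.* Proposition 2 gives $\bar\chi\ge\Gamma$. By (4), it remains to bound $F(\lambda)$ for a maximiser $\lambda$.

Comparison with the measures $\lambda_W$ gives $F(\lambda)\ge1+\Gamma>\ell\delta$. By Lemma 3, $u\ne0$. Let $j$ and $w$ be as in Lemma 2.

If $w=1$, then Lemmas 2(a) and 3, together with (3), give $F(\lambda)\le1+\gamma_{j+1}\le1+\Gamma$. Equality holds throughout. Hence $\lambda=\lambda_W$, where $|W|=j+1$ is an optimal order.

If $w<1$, then Lemma 2(b) would give $F(\lambda)<1+\Gamma$, unless $L$ is not an integer, $j=J$ and $\delta<\delta_0$. So these three conditions hold. Lemma 4 gives $j\le\ell-2$, that is, $\ell\ge J+2$. The parameters are therefore not regular. This proves (a).

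In this last case, $\Gamma\ge\gamma_{J+1}\ge Jc^2/(c+J+1)^2$. Lemma 2(c) then gives
$$\frac{F(\lambda)-1-\Gamma}\Gamma\le\frac L{4J(L+J-1)^2}\le\frac1{16J(J-1)} .$$
Since $J\ge2$, this proves (b). ∎

**Remark:** By (1), $m=1$ is an optimal order exactly when $e^\epsilon\le1+2\sqrt\delta$. Such parameters are regular, since $\delta_0\le c^2/24$, and they give $\bar\chi=(\ell-1)\delta$. Below this threshold $\epsilon$ does not affect $\bar\chi$, however many answers there are.

**Example 1.** Let $\epsilon=\ln9$, $\delta=0.1$ and $\ell=16$. The optimal order is $m=7$, leaving nine answers for disclosure, and $\Gamma=2.9184$. The direct extensions of the two designs in [2] give only $\gamma_{16}=2.4$ and $\gamma_1=1.5$.

**Example 2.** The condition $\ell\le J+1$ cannot be relaxed to $\ell\le J+2$. Let $L=J-\frac12$, $\ell=J+2$ and $k=2J+1$.

Give $J-1$ answers weight 2 and three answers weight 1. Assign a set of answers to each category, using each answer of weight 2 as a singleton twice, and each pair of answers of weight 1 once. Let $P_{xy}$ be the weight of $y$ divided by $4$ if $y$ is in the set of $x$, and divided by $4L$ otherwise.

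This matrix is stochastic and $\epsilon$-private. Each column takes its larger value on a fraction $1/(L+1)$ of the categories, so $\chi(P)=c^2/(4L)$. As $\delta\to0$,
$$\Gamma\to\max_m\frac{(m-1)c^2}{(L+m-1)^2},$$
which is strictly smaller because $L$ is not an integer.

## VI. Optimal Mechanism for a Given Population

We now turn to the criterion of [2], the error of an unbiased estimator at a given $\pi$. The design is tuned to $\pi$ through the probability with which each category is listed.

**Theorem 2.** *Let $(\epsilon,\delta,\ell)$ be regular, let $m$ be an optimal order, and put $A=(m-1)\rho_m^2$. For $\pi$ with positive entries, put $p=\max_x\pi_x$ and $S=\sum_x\sqrt{\pi_x}$. Then, for every $n$,*
$$E_n(\pi)\ge(1-p)^2\,\frac{S^2}{n\Gamma}.$$
*If also $p<1/m$, $p\le\delta/\Gamma$ and*
$$AS\sqrt p\le\Gamma,\tag{7}$$
*then a non-adaptive survey using hybrids of order $m$ gives*
$$E_n(\pi)\le\frac{1+mp}{(1-mp)^2}\,\frac{S^2}{n\Gamma}.$$

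*Proof.* *Lower bound.* Consider the path $\pi+t(e_x-\pi)$. At $t=0$, one answer from the matrix $P$ has Fisher information $\sum_y(P_{xy}-q_y)^2/q_y$. The $\pi$-average of this over $x$ is $\chi_\pi(P)$, which is at most $\Gamma$ by Theorem 1.

Let $I_x$ be the Fisher information of the whole survey along this path. The chain rule gives $\sum_x\pi_xI_x\le n\Gamma$. The Cramér–Rao inequality gives $\operatorname{Var}\hat\Pi_x\ge(1-\pi_x)^2/I_x$. By the Cauchy–Schwarz inequality, $\sum_x1/I_x\ge S^2/(n\Gamma)$, and the bound follows.

*Upper bound.* Define
$$i_x=\frac\Gamma{S\sqrt{\pi_x}},\qquad \omega_x=\frac{\pi_x(i_x-A)}\delta .$$
By (7), $\omega_x\ge0$. Since $S\sqrt p\ge1$, we have $\omega_x\le\Gamma p/\delta\le1$. Also, $\sum_x\omega_x=(\Gamma-A)/\delta=\ell-m$.

Thus $\omega$ is a convex combination of indicators of $(\ell-m)$-subsets of $[k]$. We may therefore draw the listed categories so that $x$ is listed with probability $\omega_x$. Independently of this, draw the values $g(x)$ independently and uniformly from $W$. Do this afresh for each respondent.

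For an answer $y$, put
$$N_x=m\rho_m\Big(\mathbb 1\{y=g(x)\}-\frac1m\Big)\mathbb 1\{y\in W\}+\frac{\mathbb 1\{x\text{ is listed at }y\}}{\pi_x}.$$
If the true category is not $x$, the second term vanishes and $y$ is independent of $g(x)$. So $N_x$ has mean zero. If the true category is $x$, its mean is
$$\nu_x=(m-1)\rho_m(\rho_m-\delta\omega_x)+\frac{\delta\omega_x}{\pi_x}\ge(1-mp)\,i_x .$$
Hence $N_x/\nu_x$ is unbiased for the proportion of category $x$ in every population.

The two terms of $N_x$ are never both non-zero. The first has second moment at most $A$ if the true category is not $x$, and at most $(m-1)A$ if it is. Under $\pi$, therefore,
$$\mathbb EN_x^2\le A+(m-1)A\pi_x+\frac{\delta\omega_x}{\pi_x}\le(1+mp)\,i_x .$$
Average $N_x/\nu_x$ over the respondents, and use $\sum_x1/i_x=S^2/\Gamma$. ∎

**Remark:** If $e^\epsilon\le1+2\sqrt\delta$, we may take $m=1$. Then $A=0$, and (7) holds for every $\pi$. For $m\ge2$, we have $S\le\sqrt k$, so (7) holds whenever $kp\le(1+(\ell-m)\delta/A)^2$. In Example 1, all the hypotheses hold when $k\ge60$ and $0<\pi_x\le2/k$ for every $x$.

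## VII. Optimal Mechanism for the Worst-Case Population

### A. The Minimax Error

**Theorem 3.** *(a) For all parameters and every $k\ge2$,*
$$\lim_{n\to\infty}nR_n=\frac{(k-1)^2}{k\chi^*}.$$

*(b) Fix $\epsilon$ and $\delta$. Let $k\to\infty$ and $n/k^2\to\infty$, and let $\ell$ vary arbitrarily in $\{2,\dots,k\}$. If $(\epsilon,\delta,\ell)$ is regular throughout, then*
$$R_n=(1+o(1))\,\frac k{n\Gamma}.$$
*Without regularity, $\frac{32}{33}-o(1)\le n\Gamma R_n/k\le1+o(1)$.*

*Proof.* We show that, for every $\eta\in(0,1)$,
$$\frac{(k-1)^2}{k\,\big[n\chi^*/(1-\eta)+40k^2/\eta^2\big]}\le R_n\le\frac{(k-1)^2}{nk\chi^*}.\tag{8}$$
The upper bound is Proposition 1.

For the lower bound, put $\tau=\eta/(2k)$. Draw $\theta_1,\dots,\theta_k$ independently from the squared-cosine density on $[-\tau,\tau]$, whose Fisher information is less than $10/\tau^2$. Set
$$\pi_x=\frac1k+\theta_x-\frac1k\sum_i\theta_i\ \ge\ \frac{1-\eta}k .$$
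Let $q_y$ be the column means of a matrix $P\in\mathcal R$. The probability of answer $y$ is at least $(1-\eta)q_y$, and its derivative in $\theta_x$ is $P_{xy}-q_y$. If $I_x$ is the Fisher information of the survey about $\theta_x$, the chain rule gives $\sum_xI_x\le nk\chi^*/(1-\eta)$.

Since $\partial\pi_x/\partial\theta_x=1-1/k$, the van Trees inequality [17] states that every estimator satisfies
$$\mathbb E(\hat\Pi_x-\pi_x)^2\ge\frac{(1-1/k)^2}{\mathbb EI_x+10/\tau^2},$$
where the expectations include $\theta$. Summing over $x$ and using the convexity of $t\mapsto1/t$ proves (8). Part (a) follows by letting $n\to\infty$ and then $\eta\to0$.

For (b), apply Proposition 2 with an optimal order $m$. We have $(m-1)\rho_m^2\le J$ by Lemma 2, and $\Gamma\ge(\ell-1)\delta$. Hence
$$\chi^*\ge\Big(1-\frac{1+J/\delta}k\Big)\Gamma\qquad\text{for all }2\le\ell\le k.\tag{9}$$
Combine (8) and (9) with Theorem 1. ∎

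### B. The Optimal Design Matrices

By Theorem 3(a), the exact constant for a given $k$ is determined by the matrices that maximise $\chi$. For large $k$ we can identify their form.

**Theorem 4.** *Let $(\epsilon,\delta,\ell)$ be regular. There is a $k_0$ such that, for $k\ge k_0$, every maximiser of $\chi$ on $\mathcal R$ is a hybrid of optimal order.*

*Proof.* Take any sequence of maximisers $P$ with $k\to\infty$. It suffices to find a subsequence that eventually consists of hybrids of optimal order. Below, $C$ denotes constants that depend only on $(\epsilon,\delta,\ell)$.

*Step 1: the limit.* By (4), (9), compactness and Theorem 1(a), the empirical law of the rows converges along a subsequence to some $\lambda_W$. Here $m=|W|$ is an optimal order. Write $\beta=\beta_m$, $\rho=\rho_m$ and $Z=[\ell]\setminus W$.

For $y\in W$, we have $q_y\to1/m$, and $f_y$ tends to a limit $f^*$ that does not depend on $y$. For $z\in Z$, we have $q_z\to0$, so column $z$ contributes at most $\delta+o(1)$ to $1+\chi(P)$. Since $1+\chi(P)\to F(\lambda_W)$, every such column is eventually non-zero, and $f_z\to\delta$.

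Choose $\tau_k\to0$ so slowly that, for each $j\in W$, the fraction of rows within $\tau_k$ of $V_j$ in the maximum norm tends to $1/m$. Call these rows *typical of type $j$*.

*Step 2: a feasible polytope.* Let $\mathcal B$ be the set of probability vectors $v$ with $v_y\ge\beta$ on $W$ and $\sum_{z\in Z}v_z\le\delta$. Since $\rho>\delta$, its vertices are $V_j$ and $V_j+\delta(e_z-e_j)$, for $j\in W$ and $z\in Z$. A matrix whose rows are such vertices is private for the same reason as a hybrid. By convexity, every matrix with rows in $\mathcal B$ lies in $\mathcal R$.

Define
$$d_y=\beta+\rho-\max_xP_{xy}\quad(y\in W),\qquad d=\sum_{y\in W}d_y,\qquad\zeta=\min_x\sum_{z\in Z}P_{xz}.$$
Privacy and (2) give, for every $x$,
$$P_{xy}\ge\beta-d_y/L\quad(y\in W),\qquad\sum_{z\in Z}P_{xz}\le\delta+L\zeta.\tag{10}$$
Applying (10) to a row that attains the maximum of column $y\in W$ gives $cd_y+d\ge0$. Summing over $y$ gives $d\ge0$, and hence $|d_y|\le Cd$.

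*Step 3: $d=\zeta=0$.* We build a matrix $P'$ with rows in $\mathcal B$. Replace each typical row of type $j$ by $V_j$.

In each other row, first move mass at most $L\zeta$ from $Z$ to $W$, so that at most $\delta$ remains on $Z$. The mass on $W$ is then at least $1-\delta\ge m\beta$. By (10), moving mass at most $Cd$ within $W$ now brings the row into $\mathcal B$.

Put $G_{xy}=(2P_{xy}-f_y)/q_y$. Lemma 1 gives
$$\chi(P')-\chi(P)\ge\frac1k\sum_{x,y}G_{xy}(P'_{xy}-P_{xy}).\tag{11}$$
This remains valid if a column $y$ of $P'$ vanishes, since that column then contributes $-f_y$ to both sides.

Consider a typical row $x$ of type $j$. The rows of $P$ and $P'$ have equal sums, so we may subtract $G_0=m(2\beta-f^*)$ from every $G_{xy}$. Uniformly over such rows,
$$G_{xj}-G_0=2m\rho+o(1),\qquad G_{xy}-G_0=o(1)\quad(y\in W\setminus\{j\}),$$
and $G_{xz}-G_0\le-T_k$ for $z\in Z$, where $T_k\to\infty$.

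Write $\beta+\rho-P_{xj}=d_j+t_x$, with $t_x\ge0$. By (10) and the row sum,
$$\sum_{y\in W\setminus\{j\}}|P_{xy}-\beta|\le t_x+Cd .$$
The sum over $y$ in (11) for this row is thus at least
$$2m\rho(d_j+t_x)-o(1)(d+t_x)+T_k\zeta\ \ge\ 2m\rho\,d_j-o(1)\,d+T_k\zeta .$$
Together, the typical rows contribute at least $(2\rho-o(1))d+(1-o(1))T_k\zeta$ to (11).

The other rows form a fraction $o(1)$ of all rows, and $|G_{xy}|\le C$ for $y\in W$. So their entries in $W$ contribute at least $-o(1)(d+\zeta)$. Their entries in a column $z\in Z$ decrease by at most $L\zeta$, and $G_{xz}\le2P_{xz}/q_z$. So these entries contribute at least $-2L\zeta$ per column. Altogether,
$$0\ge\chi(P')-\chi(P)\ge(2\rho-o(1))\,d+\big((1-o(1))T_k-C\big)\zeta .$$
Hence $d=\zeta=0$ for large $k$. By (10), every row of $P$ then lies in $\mathcal B$.

*Step 4: the rows are vertices.* Suppose that row $x$ is not a vertex of $\mathcal B$. Then it can be moved within $\mathcal B$ by $\pm\Delta$, for some small $\Delta\ne0$. By (C), $\Delta_y\ne0$ is possible only if $P_{xy}$ is the sole non-zero entry of column $y$. In that case $y\in Z$ and $P_{xy}=f_y\to\delta$.

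The entries of $\Delta$ sum to zero, so there are at least two such columns. This contradicts $\sum_{z\in Z}P_{xz}\le\delta$.

*Step 5: each answer in $Z$ lists one category.* By Step 1, each $z\in Z$ is used by some row. Suppose that two rows use it, one of them being $V_j+\delta(e_z-e_j)$. Replace that row by $V_j$.

Then $f_z$ stays equal to $\delta$, and one entry of column $j$ rises from $L\beta$ to $L\beta+\delta$. The change in $f_j$ has the sign of $2L\beta+\delta-f_j$. This is positive because $f_j\le L\beta+\delta$, which contradicts optimality. So $P$ is a hybrid of order $m$. ∎

**Corollary 1.** *For regular parameters and $k\ge k_0$, the constant in Theorem 3(a) is given by*
$$\chi^*=\max\left\{(\ell-m)\delta-1+\sum_{j=1}^m\frac{n_j(\beta_m+\rho_m)^2+z_jL^2\beta_m^2+(k-n_j-z_j)\beta_m^2}{k\beta_m+n_j\rho_m+z_j(\rho_m-\delta)}\right\}.$$
*The maximum is over optimal orders $m$ and non-negative integers $n_j,z_j$ with $\sum_jz_j=\ell-m$ and $\sum_j(n_j+z_j)=k$.*

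*Proof.* The expression in braces is $\chi$ for a hybrid in which $g$ sends $n_j$ unlisted and $z_j$ listed categories to the $j$th answer of $W$. ∎

## VIII. Conclusions

The two designs that compete for a yes/no answer in [2] are the ends of one family. For regular parameters and many categories, this family is optimal, and formula (1) says how to divide the answers. At most $\lceil e^\epsilon\rceil+1$ of them are used for randomisation. Each remaining answer discloses one category and, as $k\to\infty$, adds exactly $\delta$ to the information.

Three questions remain open. The first is the exact constant for parameters that are not regular, which we determine only within a factor of $33/32$. The second is the optimal error at populations that violate (7). The third is an explicit value of $k_0$, which our compactness argument does not provide.
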